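# A short proof of optimal weighting for linear inverse problems, with a corrected oracle theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Florens and Sokullu (2024) find the weighting operator that minimizes the mean integrated square error (MISE) of the Tikhonov estimator in the model $\hat r=K\varphi+U$. The operator $K$ and the trace-class variance of $U$ are known, and the weights are diagonal in the singular basis of $K$. We prove this result and its rate of convergence, under the same assumptions, by completing a square. The Cauchy–Schwarz inequality then shows that computing the weights from an independent first-step estimator costs at most the squared error of that estimator. This replaces the Taylor expansions behind their oracle theorem. That theorem is false as printed. We prove it after changing one exponent in its condition on the regularization parameter. When this parameter is fixed or proportional to $n^{-b}$, $0<b<1$, we also determine, up to the endpoint, which rates their assumptions guarantee. Their consistency theorem needs an extra hypothesis as well, and we give three, each of which suffices.

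**MSC2020 subject classifications:** Primary 45Q05, 62G05; secondary 62G20.

**Keywords and phrases:** Inverse problems, Tikhonov regularization, Wiener filter, oracle inequality.

## 1. Introduction

Let $\mathcal E$ and $\mathcal F$ be real Hilbert spaces, and suppose that $\varphi\in\mathcal E$ is to be recovered from
$$\hat r=K\varphi+U,\qquad \mathbb E(U)=0,\qquad \mathbb V(U)=\frac1n\Sigma. \tag{1}$$
Both the compact operator $K:\mathcal E\to\mathcal F$ and the trace-class operator $\Sigma$ are known.

With a finite-dimensional parameter, the best weighting of such an equation is determined by the noise variance (Hansen, 1982). Florens and Sokullu (2024), FS hereafter, show that under Tikhonov regularization it also depends on $\varphi$. Their Proposition 2 identifies the optimal weighting, and their Theorem 1 gives the rate $n^{-\beta}$ for the MISE of the resulting infeasible estimator. They then estimate the weights from a first-step Tikhonov estimator with parameter $\alpha$. Their Theorem 2 asserts that this feasible estimator is consistent. Their Theorem 3, the oracle theorem, asserts that with sample splitting its excess MISE is $O_p(n^{-\beta})$ provided that
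$$\frac1{n^2\alpha}+\frac{\alpha^\gamma}{n}<n^{1-\beta}, \tag{2}$$
where $\gamma$ is the exponent of a source condition.

We obtain their Proposition 2 and Theorem 1 at full strength from a single identity. For the split-sample feasible estimator, the same identity gives
$$0\le \text{excess MISE}\le\|\text{first-step estimator}-\varphi\|^2. \tag{3}$$
This holds for every $n$ and every outcome of the first step. It reduces the oracle theorem to a second-moment calculation for a linear estimator. The argument has no first-order conditions and no remainder terms, and it uses no result from FS or from regularization theory.

We do not prove Theorems 2 and 3 of FS as printed, because both have counterexamples. We prove Theorem 3 with $n^{-1-\beta}$ in place of $n^{1-\beta}$ in (2). If instead $\alpha=cn^{-b}$ with $0\le b<1$, which satisfies (2) for large $n$, we show that its conclusion holds for $\beta$ below an explicit threshold and can fail above it. We prove Theorem 2 if the sample is split, or the standardized noise coefficients have bounded third moments, or the cubes of the singular values of $K$ are summable.

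The optimal estimator is a classical object: the filter of Wiener (1949), with the squared coefficients of $\varphi$ as the signal spectrum. Hoerl and Kennard (1970) obtain it, together with a plug-in version, for generalized ridge regression. Risk formulas for linear filters in inverse problems are reviewed by Cavalier (2008), and comparison with the smaller of squared signal and noise variance is familiar from Donoho and Johnstone (1994). Our proofs of Propositions 1 and 2 and Theorem 1 apply these standard ideas to the problem of FS.

The feasible estimator is an empirical Wiener filter in the sense of Ghael, Sayeed, and Baraniuk (1997). The division of its risk into an ideal part and a mismatch part comes from that literature; see also Choi and Baraniuk (1998). Weiss and Nadler (2020) iterate the plug-in step and derive approximate risk formulas at low and high signal-to-noise ratios. What we add is the bound (3), its use in model (1), and the counterexamples. We know of no earlier statement of (3), although it is elementary, and of no other proof or correction of the theorems of FS on the feasible estimator.

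Section 2 writes the model in coordinates. Section 3 treats the infeasible and feasible estimators, with Propositions 1 and 2 and Theorems 1 to 3 numbered as in FS. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in Appendix A.

## 2. The set-up

For a weighting operator $A$ and $\alpha>0$, the weighted Tikhonov estimator is
$$(\alpha I+K^*A^*AK)^{-1}K^*A^*A\hat r. \tag{4}$$

**Assumption 1.** *There are orthonormal bases $(\phi_j)$ of $\mathcal E$ and $(\psi_j)$ of $\mathcal F$ such that $K\phi_j=\lambda_j\psi_j$. The admissible weighting operators satisfy $A^*A\psi_j=\lambda_{Aj}^2\psi_j$.*

This is the spectral model of FS (their Assumption 1 and Equations (5) to (7)). Their Hilbert scale penalty only rescales the $\lambda_{Aj}$, and we drop it as they do. Put
$$\theta_j=\langle\varphi,\phi_j\rangle,\qquad \sigma_j^2=\langle\Sigma\psi_j,\psi_j\rangle,\qquad s_j=\frac{\sigma_j}{\sqrt n\,\lambda_j}.$$
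As in FS, whose formulas divide by them, $\lambda_j$ and $\sigma_j$ are positive. The $\theta_j$ may vanish. Model (1) becomes
$$z_j:=\frac{\langle\hat r,\psi_j\rangle}{\lambda_j}=\theta_j+s_j\epsilon_j,\qquad \mathbb E\epsilon_j=0,\qquad \mathbb E\epsilon_j^2=1.$$
The $\epsilon_j$ need not be independent or Gaussian.

All the estimators below have the form $\sum_jw_jz_j\phi_j$ for some *filter* $w=(w_j)$. Their squared error is understood as $\sum_j(w_jz_j-\theta_j)^2\in[0,\infty]$. The filter of (4) is
$$w_j=\frac{\lambda_j^2\lambda_{Aj}^2}{\alpha+\lambda_j^2\lambda_{Aj}^2}. \tag{5}$$

**Proposition 1.** *Under Assumption 1, the MISE of a deterministic filter $w$ is*
$$M(w)=\sum_j\big[(1-w_j)^2\theta_j^2+w_j^2s_j^2\big]=M^*+\sum_j(\theta_j^2+s_j^2)(w_j-w_j^*)^2, \tag{6}$$
*where*
$$w_j^*=\frac{\theta_j^2}{\theta_j^2+s_j^2},\qquad M^*=\sum_j\frac{\theta_j^2s_j^2}{\theta_j^2+s_j^2}\le\|\varphi\|^2.$$

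## 3. MISE optimization

The optimal weighting can be read off from (5) and (6).

**Proposition 2.** *Let Assumption 1 hold and fix $\alpha>0$.*

1. *The MISE of (4) is minimal if and only if $\lambda_{Aj}^2=\alpha n\theta_j^2/\sigma_j^2$ for all $j$.*
2. *The corresponding infeasible estimator is*
$$\hat\varphi_{if}=\sum_j\frac{\theta_j^2\lambda_j\langle\hat r,\psi_j\rangle}{\sigma_j^2/n+\theta_j^2\lambda_j^2}\,\phi_j=\Big(\frac1nQ+K^*K\Big)^{-1}K^*\hat r.$$
*Here $Q\phi_j=(\sigma_j^2/\theta_j^2)\phi_j$, and the inverse is taken to vanish on $\phi_j$ when $\theta_j=0$.*
3. *Its MISE is $M^*=\sum_j\theta_j^2\sigma_j^2/(\sigma_j^2+n\lambda_j^2\theta_j^2)$.*

FS write $M^*$ as a variance plus a squared bias. The latter carries a factor $n^{-2}$, which is missing from their statement and present in their Appendix A.3. The rate of $M^*$ follows from their extended source condition.

**Assumption 2.** *For every $\beta\in[0,1)$, $\;S_\beta:=\sum_j|\theta_j|^{2(1-\beta)}\sigma_j^{2\beta}\lambda_j^{-2\beta}<\infty$.*

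**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and every $\beta\in[0,1)$,*
$$\mathbb E\|\hat\varphi_{if}-\varphi\|^2\le S_\beta\,n^{-\beta}.$$

The proof needs $S_\beta<\infty$ only for the $\beta$ in question.

### 3.1. The feasible estimator

Given a first-step estimator $\tilde\varphi=\sum_jt_j\phi_j$, replace $\theta_j$ by $t_j$ in the optimal filter:
$$\hat w_j=\frac{t_j^2}{t_j^2+s_j^2},\qquad \hat\varphi_f=\sum_j\hat w_jz_j\phi_j,\qquad \Delta_n=M(\hat w)-M^*.$$
Unless stated otherwise, the first step is that of FS: the unweighted Tikhonov estimator computed from an observation $\hat r'$ of (1). Thus
$$t_j=q_j(\theta_j+s_j\epsilon_j'),\qquad q_j=\frac{\lambda_j^2}{\alpha+\lambda_j^2}. \tag{7}$$

The *single-sample* version takes $\hat r'=\hat r$ and is Equation (11) of FS. The *split-sample* version, used in their Theorem 3, takes $\hat r'$ and $\hat r$ from independent halves of a sample of size $2n$. In that version, $\Delta_n$ is $MISE(\hat\varphi_f)-MISE(\hat\varphi_{if})$ conditionally on the first half, and $\mathbb E\Delta_n$ is the unconditional difference.

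**Proposition 3.** *Let Assumption 1 hold. For any first-step estimator,*
$$0\le\Delta_n\le\|\tilde\varphi-\varphi\|^2.$$
*For the first step (7) and any $0<\tau\le\alpha$,*
$$\mathbb E\Delta_n\le\frac{2\alpha^2\operatorname{tr}\Sigma}{n\tau^3}+\sum_{j:\,\lambda_j^2<\tau}\theta_j^2. \tag{8}$$

Letting $\tau$ tend to zero slowly leads to consistency. Taking $\tau=\alpha$ leads to the oracle theorem.

**Theorem 2.** *Let Assumption 1 hold and fix $\alpha>0$. The split-sample estimator satisfies $\mathbb E\|\hat\varphi_f-\varphi\|^2\to0$. The single-sample estimator satisfies $\|\hat\varphi_f-\varphi\|\xrightarrow{p}0$ if either $\sup_{j,n}\mathbb E|\epsilon_j|^3<\infty$ or $\sum_j\lambda_j^3<\infty$.*

The first alternative covers Gaussian noise, and the second covers every Hilbert–Schmidt operator $K$.

**Assumption 3.** *For some $\gamma>0$, $\;T_\gamma:=\sum_j\theta_j^2\lambda_j^{-2\gamma}<\infty$.*

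This is the usual source condition. FS print it with $\theta_j$ in place of $\theta_j^2$. Absolute convergence of their series implies Assumption 3, since the $\theta_j$ are bounded.

**Theorem 3.** *Consider the split-sample estimator under Assumptions 1 and 3.*

(i) *For every $n$ and every $\alpha>0$,*
$$\mathbb E\Delta_n\le\frac{2\operatorname{tr}\Sigma}{n\alpha}+T_\gamma\,\alpha^\gamma.$$
*In particular, if $\alpha=\alpha_n$ satisfies*
$$\frac1{n^2\alpha}+\frac{\alpha^\gamma}{n}=O(n^{-1-\beta}), \tag{9}$$
*then $\mathbb E\Delta_n=O(n^{-\beta})$ and $\Delta_n=O_p(n^{-\beta})$.*

(ii) *Suppose that Assumption 2 also holds, and that $\alpha=cn^{-b}$ with $c>0$ and $0\le b<1$. Then the same two conclusions hold, without (9), whenever*
$$0\le\beta<\beta^*(b,\gamma):=\min\Big\{1-b,\ \frac{(1+2b)\gamma}{\gamma+2}\Big\}.$$

Part (i) is Theorem 3 of FS with one exponent changed, and it does not need Assumption 2. Condition (9) can be met exactly when $\beta\le\gamma/(\gamma+1)$. The bound is valid for all $\gamma>0$, although the squared bias of the first step itself saturates at order $\alpha^2$.

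Part (ii) describes what remains true under the printed assumptions. A fixed $\alpha$ gives every $\beta<\gamma/(\gamma+2)$. The choice $b=2/(3\gamma+2)$ gives every $\beta<3\gamma/(3\gamma+2)$.

## 4. Counterexamples

This section shows that the thresholds above cannot be raised, and that the extra hypotheses in Theorem 2 cannot simply be dropped. Nothing in Section 3 depends on it.

### 4.1. The oracle theorem

Fix $a>\gamma$, let the $\epsilon_j$ be independent standard normal variables, and set
$$\lambda_j=2^{-j},\qquad(\theta_j,\sigma_j)=\begin{cases}(\lambda_j^a,\ \lambda_j),& j\text{ odd},\\ (0,\ 1/j),& j\text{ even}.\end{cases} \tag{10}$$
Then $\Sigma$ is trace class, and $S_\beta$ and $T_\gamma$ are convergent geometric series. Hence Assumptions 1 to 3 hold.

**Proposition 4.** *Let $\gamma>0$ and $\beta<1$, and consider the split-sample estimator in design (10).*

(i) *If $\alpha=cn^{-b}$ with $c>0$ and $0\le b<1$, and $\beta>\beta^*(b,\gamma)$, then there is an $a>\gamma$ for which $\Delta_n$ is not $O_p(n^{-\beta})$.*

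(ii) *If $\beta>3\gamma/(3\gamma+2)$, then there is an $a>\gamma$ for which no deterministic sequence $\alpha_n>0$ gives $\Delta_n=O_p(n^{-\beta})$.*

Since $\Delta_n\ge0$, the unconditional difference is not $O(n^{-\beta})$ either.

For a concrete case, take $a=2$, $\gamma=1/2$ and $\alpha=1$. Both forms of Assumption 3 hold, and so does (2) for all $n\ge2$ and $\beta<1$. The proof shows that $M(\hat w)$ is at least of order $n^{-1/2}$ with probability bounded away from zero. Thus Theorem 3 of FS fails for every $\beta\in(1/2,1)$.

The gap in the original proof lies in expanding $1/t_j^2$ around $1/\theta_j^2$. This requires $t_j/\theta_j$ to be close to one. With $\alpha$ fixed, the ratio converges to $q_j$, which tends to zero as $j$ grows.

### 4.2. The consistency theorem

Divide the indices into consecutive blocks $B_k$ of size $16^k$, $k\ge1$, and put $\lambda_j=2^{-k}$ on $B_k$. Let $J_k$ be uniform on $B_k$ and let $\eta_k$ be a symmetric random sign, all independent. Define
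$$U=n^{-1/2}\sum_k2^{-k}\eta_k\psi_{J_k}. \tag{11}$$
Then $K$ is compact, $U$ is centred, $\sigma_j^2=64^{-k}$ on $B_k$, and $\operatorname{tr}\Sigma=1/3$. So (1) and Assumption 1 hold, which is all that Theorem 2 of FS requires.

**Proposition 5.** *In design (11), the single-sample estimator has infinite squared error for every $\varphi$, $n$ and $\alpha>0$.*

## 5. Conclusion

Under Assumption 1, choosing a weighting operator amounts to choosing a filter, and the MISE is a sum of quadratics in that filter. Completing the square gives the optimal weighting of FS and its rate. The Cauchy–Schwarz inequality then bounds the cost of estimating the weights from an independent sample. The split-sample estimator is consistent with $\alpha$ fixed, but its rate still depends on $\alpha$. We have not settled the endpoint $\beta=\beta^*(b,\gamma)$ in general, and we have not considered estimated $K$ and $\Sigma$.

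## Appendix A: Proofs

### A.1. Proof of Proposition 1

*Proof.* Since $w_jz_j-\theta_j=w_js_j\epsilon_j-(1-w_j)\theta_j$,
$$\mathbb E(w_jz_j-\theta_j)^2=(1-w_j)^2\theta_j^2+w_j^2s_j^2=\frac{\theta_j^2s_j^2}{\theta_j^2+s_j^2}+(\theta_j^2+s_j^2)(w_j-w_j^*)^2.$$
All terms are nonnegative, so we may sum over $j$. □

### A.2. Proof of Proposition 2

*Proof.* By (6), $M(w)\ge M^*$, with equality if and only if $w=w^*$. By (5), this means $\lambda_j^2\lambda_{Aj}^2/\alpha=\theta_j^2/s_j^2$ for all $j$, which is part 1. Parts 2 and 3 are $\sum_jw_j^*z_j\phi_j$ and $M^*$ with $z_j$ and $s_j$ written out. □

### A.3. Proof of Theorem 1

*Proof.* A minimum is at most a weighted geometric mean, so
$$M^*\le\sum_j\min(\theta_j^2,s_j^2)\le\sum_j|\theta_j|^{2(1-\beta)}s_j^{2\beta}=S_\beta\,n^{-\beta}. \tag{12}$$
□

### A.4. Proof of Proposition 3

*Proof.* By (6), $\Delta_n=\sum_jd_j$, where $d_j=(\theta_j^2+s_j^2)(\hat w_j-w_j^*)^2\ge0$. Drop the index $j$. Since
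$$\hat w-w^*=\frac{s^2(t^2-\theta^2)}{(t^2+s^2)(\theta^2+s^2)},$$
the Cauchy–Schwarz inequality gives
$$d=\frac{s^2(t-\theta)^2}{t^2+s^2}\cdot\frac{(ts+s\theta)^2}{(t^2+s^2)(s^2+\theta^2)}\le\frac{s^2(t-\theta)^2}{t^2+s^2}\le(t-\theta)^2. \tag{13}$$
Summing proves the first claim.

For the first step (7), the error can be written in two ways:
$$t-\theta=qs\epsilon'-(1-q)\theta=s\epsilon'-\frac{\alpha}{\lambda^2}\,t.$$
The first gives $\mathbb E(t-\theta)^2\le q^2s^2+\theta^2\le\sigma^2/(n\alpha)+\theta^2$, because $q^2\le q\le\lambda^2/\alpha$. The second gives $(t-\theta)^2\le(s^2+t^2)(\epsilon'^2+\alpha^2/\lambda^4)$, again by Cauchy–Schwarz. Inserting these in (13),
$$\mathbb E\,d\le\min\Big\{\frac{\sigma^2}{n\alpha}+\theta^2,\ \ s^2\Big(1+\frac{\alpha^2}{\lambda^4}\Big)\Big\}. \tag{14}$$
Recall that $\tau\le\alpha$. If $\lambda^2\ge\tau$, the second entry is at most $2\alpha^2\sigma^2/(n\tau^3)$. If $\lambda^2<\tau$, use the first entry and $1/\alpha\le\alpha^2/\tau^3$. Summing over $j$ gives (8). □

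### A.5. Proof of Theorem 2

*Proof.* By dominated convergence, $m_n:=\sum_j\min(\theta_j^2,s_j^2)\to0$, and hence $M^*\to0$. Taking $\tau=n^{-1/4}$ in (8), for $n$ large, gives $\mathbb E\Delta_n\to0$. Thus $\mathbb EM(\hat w)\to0$ in both versions. This proves the split-sample claim.

In the single-sample version,
$$\|\hat\varphi_f-\varphi\|^2\le2M(\hat w)+2\sum_j\hat w_j^2s_j^2\epsilon_j^2.$$
In the last sum, the terms with $s_j|\epsilon_j|\le|\theta_j|$ have total expectation at most $m_n$. For the other terms $|t_j|\le2q_js_j|\epsilon_j|$, so their total is at most
$$N=\sum_j\min(1,\,2q_j|\epsilon_j|)^4\,s_j^2\epsilon_j^2.$$
If the third moments are bounded, we use $\min(1,x)^4\le x$ and $q_j\le\lambda_j^2/\alpha$ to get
$$\mathbb EN\le\frac{2\operatorname{tr}\Sigma}{n\alpha}\,\sup_j\mathbb E|\epsilon_j|^3\to0.$$
If $\sum_j\lambda_j^3<\infty$, we use $s_j\epsilon_j=\langle U,\psi_j\rangle/\lambda_j$ to get
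$$N\le\frac{16}{\alpha^4}\sum_j\lambda_j^6\epsilon_j^4\langle U,\psi_j\rangle^2\le\frac{16}{\alpha^4}\Big(\sum_j\lambda_j^3\epsilon_j^2\Big)^2\|U\|^2.$$
By Markov's inequality, the sum in parentheses is $O_p(1)$ and $\|U\|^2=O_p(1/n)$. In both cases $N\xrightarrow{p}0$. □

### A.6. Proof of Theorem 3

*Proof.* (i) Take $\tau=\alpha$ in (8) and note that $\sum_{\lambda_j^2<\alpha}\theta_j^2\le T_\gamma\alpha^\gamma$. Under (9), the resulting bound is $O(n^{-\beta})$. Since $\Delta_n\ge0$, Markov's inequality gives $\Delta_n=O_p(n^{-\beta})$.

(ii) Put $p=\beta/(1+2b)$, so that $p<\gamma/(\gamma+2)$. By (14), and then bounding minima as in (12),
$$\begin{aligned}\mathbb E\Delta_n&\le\frac{\operatorname{tr}\Sigma}{n\alpha}+\sum_j\min(\theta_j^2,s_j^2)+\sum_j\min\Big(\theta_j^2,\frac{\alpha^2s_j^2}{\lambda_j^4}\Big)\\&\le\frac{\operatorname{tr}\Sigma}{n\alpha}+S_\beta n^{-\beta}+\Big(\frac{\alpha^2}{n}\Big)^p\sum_j|\theta_j|^{2(1-p)}\sigma_j^{2p}\lambda_j^{-6p}.\end{aligned}$$
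Let $u=2p/\gamma$. Then $p<1-u$, and Hölder's inequality bounds the last series by $S_{p/(1-u)}^{1-u}T_\gamma^u<\infty$. Finally, $(\alpha^2/n)^p=c^{2p}n^{-\beta}$, and $1/(n\alpha)=O(n^{-\beta})$ because $\beta<1-b$. Markov's inequality applies as before. □

### A.7. Proof of Proposition 4

*Proof.* Fix $c>0$ and $b\in[0,1)$, and let $n\ge2$. The event $E_j=\{1/2\le|\epsilon_j'|\le1\}$ has a probability $p_0>0$ that depends on neither $j$ nor $n$. Below, $\kappa$ denotes positive constants depending only on $a$, $b$ and $c$. We bound $M(\hat w)$ from below by a single term of the first sum in (6).

Suppose that $\alpha\ge cn^{-b}$. Put $x=n^{-(1+2b)/(2a+4)}$ and choose an odd $j$ with $x/4\le\lambda_j\le x$. Since $s_j=n^{-1/2}$, on $E_j$ we have
$$\frac{|t_j|}{s_j}\le\frac{\sqrt n\,\lambda_j^{a+2}}{\alpha}+1\le\frac1c+1.$$
So $1-\hat w_j$ is bounded away from zero on $E_j$, and there
$$M(\hat w)\ge(1-\hat w_j)^2\theta_j^2\ge\kappa\,n^{-(1+2b)a/(a+2)}. \tag{15}$$

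Suppose that $\alpha\le cn^{-b}$. Put $x=n^{-b/2}$ and choose an even $j$ with $x/4\le\lambda_j\le x$. Then $j=O(\log n)$ and $q_j\ge1/(1+16c)$. On $E_j$ we have $|t_j|/s_j\ge q_j/2$. So $\hat w_j$ is bounded away from zero on $E_j$, and there
$$M(\hat w)\ge\hat w_j^2s_j^2\ge\kappa\,\frac{n^{-(1-b)}}{\log^2n}. \tag{16}$$

In part (i), both bounds are available. If $\beta>1-b$, use (16). Otherwise $\beta>(1+2b)\gamma/(\gamma+2)$, and we use (15) with $a>\gamma$ chosen so that $\beta>(1+2b)a/(a+2)$.

In part (ii), take $c=1$ and $b=2/(3\gamma+2)$. Then
$$1-b=\frac{(1+2b)\gamma}{\gamma+2}=\frac{3\gamma}{3\gamma+2}<\beta.$$
Choose $a$ as above. Whatever the value of $\alpha_n$, one of (15) and (16) applies for each $n$.

In both parts, there is a deterministic sequence tending to infinity that $n^\beta M(\hat w)$ exceeds with probability at least $p_0$. Since $n^\beta M^*\le S_\beta$ by Theorem 1, $n^\beta\Delta_n$ is not bounded in probability. □

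### A.8. Proof of Proposition 5

*Proof.* Fix $n$ and an outcome. At $j=J_k$ we have $z_j=\theta_j+\eta_k/\sqrt n$ and $s_j=4^{-k}/\sqrt n$. Hence
$$\frac{t_j}{s_j}=\frac{\sqrt n\,z_j}{\alpha+4^{-k}}.$$
As $k\to\infty$, $\theta_{J_k}\to0$, so $|z_{J_k}|\to n^{-1/2}$ and $\hat w_{J_k}\to1/(1+\alpha^2)$. The errors $\hat w_jz_j-\theta_j$ therefore do not tend to zero, and their squares are not summable. □
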